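\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\dL}{\ensuremath{\mathrm{d}\mathcal{L}}}
\newcommand{\pkg}{\mathit{pkgdrop}}

\title{A Short Safety Proof for a Cooperative Cruise Control Envelope
under Bounded Delay and Packet Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cooperative adaptive cruise controller learns the velocity of the
vehicle ahead from messages that may arrive late or not at all. Rodrigues
da Silva and Lin gave a control envelope for this setting and proved that,
from an admissible initial state, the follower never reaches the leader.
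In their model both vehicles move forward, the follower reads the gap and
its own velocity exactly, the delay and the control period are bounded,
and the follower's guaranteed braking rate is at most the leader's maximum
one. Their proof uses ghost vehicles, four differential invariants and
quantifier elimination by computer. We prove the same theorem by hand,
under the same hypotheses. One differentiation shows that the leader's
stopping point stays ahead of the follower's. At a first contact the
follower would be at least as fast as the leader, which is incompatible
with that order. The proof needs no worst-case trajectory and no
discussion of which vehicle stops first.
\end{abstract}

\section{Introduction}

Short gaps between vehicles raise the capacity of a highway, but they
leave little room for error. Cooperative adaptive cruise control (CACC)
shortens the gap by letting each vehicle radio its velocity to the one
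behind. Since the radio link delays some packets and loses others, a
safety guarantee has to hold when the follower acts on old information.
Rodrigues da Silva and Lin \cite[Theorem~1]{silva2016} obtained such a
guarantee for a control envelope, that is, for every controller that
brakes or stays at rest whenever a given distance test fails.

Two styles of proof are common for results of this type: deduction in a
theorem prover, and analysis of a worst-case maneuver. In the first style,
Loos, Platzer and Nistor \cite{loos2011} verified car following in
differential dynamic logic (\dL) \cite{platzer2010}. Their invariant says
that the two positions are in order and that the two stopping points are
in order. Packet loss with a timeout was treated in \cite{loos2013}. The
same pair of inequalities is at the center of \cite{silva2016}, and of the
later proof by Strauss and Mitsch \cite{strauss2023} for
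responsibility-sensitive safety (RSS).

In the second style, one lets the leader brake fully while the follower
reacts late, and shows that the gap is smallest at the beginning or at the
end of this maneuver. This is the argument of Shalev-Shwartz, Shammah and
Shashua \cite[Lemma~2]{rss2017}. Hasuo \cite[Theorem~IV.1]{hasuo2022}
writes it out with four patterns of the velocity graphs, and Jin
\cite[Lemma~3.1]{jin2025} proves a related statement by cases. Rizaldi,
Immler and Althoff \cite{rizaldi2016} classify the relative positions of
the stopping points.

In both styles, much of the work goes into showing that the gap stays
positive on the way to a stop. The contribution of this paper is a proof
of \cite[Theorem~1]{silva2016} in which the gap is examined at one instant
only, that of a supposed first contact.
\begin{itemize}
\item Unlike \cite{silva2016}, we work with the original program. That
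proof adds four ghost state variables, follows three sequences of flows
with four differential invariants, and leaves the final arithmetic to
KeYmaera. Ours consists of two short lemmas and a contradiction, with all
arithmetic on the page.
\item Unlike \cite{loos2011} and \cite{strauss2023}, we do not carry the
order of the positions through the induction. It is deduced once, at the
end, without reference to the control modes.
\item Unlike \cite{rss2017} and \cite{hasuo2022}, the shortest hand
arguments that we know for a comparable rule, we neither reduce to an
extremal maneuver nor locate its smallest gap. Those results use the
current velocity of the leader, so a proof through them would also need a
bound such as our Lemma~\ref{lem:u}.
\end{itemize}

The ingredients are known, and we claim only the shorter proof that they
yield together. Comparing stopping points goes back at least to Gipps
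\cite{gipps1981}. Our inequality $h>0$ and the reaction term $R$ come from
\cite{loos2011}, and inequality \eqref{eq:age} is a clause of the loop
invariant of \cite{silva2016}. Wang, Li and Sifakis \cite{wang2020} argue
by hand with a related invariant, which compares the braking distance with
the free space ahead. Bounding a derivative along the flow is the method
of barrier certificates \cite{prajna2004} and differential invariants
\cite{platzer2010}. Inspecting the velocity at a first boundary point is a
classical device of invariance theory \cite{nagumo1942}, and the relative
velocity at impact was the safety criterion in early work on platoons
\cite{li1997,dolginova1997}. No result of these papers is assumed below.

Sections~\ref{sec:model} and~\ref{sec:program} restate the setting of
\cite{silva2016}. The whole proof is in Sections~\ref{sec:u}, \ref{sec:h}
and~\ref{sec:verification}, and Section~\ref{sec:conclusion} has closing
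comments.

\section{System Model and Problem Formulation}\label{sec:model}

A follower $f$ and a leader $l$ share a lane and obey $x_i'=v_i$,
$v_i'=a_i$ and $v_i\ge0$ for $i\in\{f,l\}$. The gap is $d=x_l-x_f$. The
leader may use any acceleration $a_l\ge-B$. The follower accelerates at
rate at most $A$, and when it brakes it does so at a rate between $b$ and
$B$.

At most $\epsilon$ time units separate two decisions of the follower. At a
decision it knows $d$ and $v_f$, but in place of $v_l$ it has only the
last value received, $v_{l,d}$. A packet either arrives within time
$\tau$, which is recorded as $\pkg=0$, or is lost, which is recorded as
$\pkg=1$. Any number of packets may be lost in a row, and a clock $t_f$
keeps running through the losses. The parameters satisfy
\[
\mathcal{C}_{par}\equiv A>0\wedge 0<b\le B\wedge\epsilon>0\wedge
0\le\tau\le\epsilon .
\]

Following \cite{silva2016}, a collision is \emph{active} if the follower
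runs into its leader. Being hit from behind does not count, and a vehicle
that cuts in must respect the initial constraint given below, so that a
new run starts with it as the leader. Freedom from active collisions
therefore means $d>0$.

\begin{problem}\label{prob}
Prove directly that, for all parameters satisfying $\mathcal{C}_{par}$,
the envelope of \cite{silva2016} keeps $d>0$ from every initial state that
it admits.
\end{problem}

After writing down the envelope, we solve Problem~\ref{prob} in three
steps: the follower never overestimates $v_l$; hence the stopping points
stay in order; hence there is no first contact.

\section{The Program $cACC$ and the Formula $\phi_{cACC}$}
\label{sec:program}

The case distinctions in the constraints of \cite{silva2016} can be
collected in a single quantity.

\begin{defn}[Constraints]
Let $\theta=\tau$ if $\pkg=0$ and $\theta=t_f$ if $\pkg=1$. Put
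\begin{align*}
u&=\max\{v_{l,d}-B\theta,\,0\},\\
R(v)&=\Big(1+\frac{A}{b}\Big)\Big(v\epsilon+\frac{A\epsilon^2}{2}\Big).
\end{align*}
The safe constraint and the initial state constraint are
\begin{align*}
\mathcal{S}\equiv{}& d+\frac{u^2}{2B}-\frac{v_f^2}{2b}>R(v_f),\\
\mathcal{C}_{ini}\equiv{}& a_l\ge-B\wedge v_f\ge0\wedge v_l\ge0
 \wedge t_f\ge\tau\\
&\wedge d>0\wedge d+\frac{u^2}{2B}-\frac{v_f^2}{2b}>0\\
&\wedge\big((\pkg=0\wedge 0\le v_{l,d}\le v_l+B\tau)\\
&\qquad\vee(\pkg=1\wedge v_{l,d}=0)\big).
\end{align*}
\end{defn}

Expanding the maximum recovers the formulas of
\cite[Sections~V and~VI]{silva2016}. In particular, $\mathcal{S}$ is their
$\mathit{safe}_{delay}$ when $\pkg=0$ and their $\mathit{safe}_{drop}$
when $\pkg=1$.

In the next definition, ``$;$'' is sequencing, $\cup$ is nondeterministic
choice, $a:=*$ assigns an arbitrary real number, and $?\chi$ discards the
executions in which $\chi$ fails. A flow $\{\cdots\ \&\ \chi\}$ lasts for
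any duration, possibly zero, throughout which $\chi$ holds.

\begin{defn}[The program of {\cite[Model~1]{silva2016}}]\label{def:prog}
Let $F$ stand for the equations $x_f'=v_f$, $v_f'=a_f$, $x_l'=v_l$,
$v_l'=a_l$, $t_f'=1$, and let $Q\equiv v_f\ge0\wedge v_l\ge0$. One
\emph{cycle} is
\begin{align*}
cACC\equiv{}&ctrl_f;\ dyn_t;\ ctrl_l;\ dyn_{t_d}\\
ctrl_f\equiv{}&ctrl_d\cup ctrl_{pl}\cup ctrl_s\cup ctrl_b\\
ctrl_d\equiv{}&?(\pkg=0\wedge\mathcal{S});\ t_f:=\tau;\\
&a_f:=*;\ ?(-B\le a_f\le A)\\
ctrl_{pl}\equiv{}&?(\pkg=1\wedge\mathcal{S});\\
&a_f:=*;\ ?(-B\le a_f\le A)\\
ctrl_s\equiv{}&?(v_f=0);\ a_f:=0\\
ctrl_b\equiv{}&a_f:=*;\ ?(-B\le a_f\le-b)\\
dyn_t\equiv{}&t:=0;\ \{F,\ t'=1\ \&\ Q\wedge t\le\epsilon\}\\
ctrl_l\equiv{}&\big((\pkg:=0;\,v_{l,d}:=v_l)\cup\pkg:=1\big);\\
&a_l:=*;\ ?(a_l\ge-B)\\
dyn_{t_d}\equiv{}&t_d:=0;\ \{F,\ t_d'=1\\
&\quad\&\ Q\wedge t_d\le\tau\wedge t+t_d\le\epsilon\}.
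\end{align*}
\end{defn}

The printed domain of $dyn_{t_d}$ in \cite[Model~1]{silva2016} has
$v_l\ge0$ twice in place of $Q$. We have corrected this misprint as in
their Model~2, and Remark~\ref{rem:literal} covers the literal reading as
well.

A \emph{run} is a finite sequence of cycles. Theorem~1 of
\cite{silva2016} is the validity of the \dL{} formula
\[
\phi_{cACC}\equiv\mathcal{C}_{par}\wedge\mathcal{C}_{ini}\rightarrow
[(cACC)^*]\,(d>0),
\]
which says that every run starting in
$\mathcal{C}_{par}\wedge\mathcal{C}_{ini}$ ends with $d>0$.

From now on, fix such a run and measure time from its start. Positions and
velocities are never assigned, so they are continuous and piecewise
smooth in time, and $d'=v_l-v_f$ everywhere. Each cycle lasts at most
$\epsilon$. Throughout the run we have $a_l\ge-B$, and also $t_f\ge\tau$,
because $t_f$ only grows or is reset to $\tau$. In particular,
$0\le\theta\le t_f$.

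\section{The Velocity Estimate $u$}\label{sec:u}

The network enters the proof only through the following fact.

\begin{lem}\label{lem:u}
Initially and after every cycle, $0\le u\le v_l$.
\end{lem}

\begin{proof}
Since $v_l\ge0$, it suffices to show that
\begin{equation}\label{eq:age}
v_{l,d}\le v_l+B\theta
\end{equation}
at these moments. Initially this follows from $\mathcal{C}_{ini}$. Suppose
that it holds at the start of a cycle.

If the packet of this cycle arrives, then at the end of the cycle
$\theta=\tau$, and $v_{l,d}$ is the value that $v_l$ had at most $\tau$
time units earlier. So \eqref{eq:age} follows from $v_l'\ge-B$.

If the packet is lost, then $v_{l,d}$ is constant during the cycle. The
step $ctrl_f$ leaves $\theta$ unchanged, because it resets $t_f$ only when
$\pkg=0$. Just after this step, $\theta\le t_f$ therefore gives
$v_{l,d}\le v_l+Bt_f$. For the rest of the cycle the right side has
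derivative $a_l+B\ge0$, and at the end $\theta=t_f$.
\end{proof}

\section{The Stopping Margin $h$}\label{sec:h}

Define
\[
h=d+\frac{v_l^2}{2B}-\frac{v_f^2}{2b}.
\]
This is the signed distance between the points at which the leader and the
follower would stop if they braked at rates $B$ and $b$. By
Lemma~\ref{lem:u}, we may replace $u$ by $v_l$ in the two constraints.
Thus $h>0$ initially, and $h>R(v_f)$ whenever $\mathcal{S}$ holds at the
start of a cycle.

\begin{lem}\label{lem:h}
At every instant of the run, $h>0$.
\end{lem}

\begin{proof}
Along both flows, $v_l\ge0$ and $a_l\ge-B$ give
\begin{equation}\label{eq:der}
\begin{split}
h'&=v_l\Big(1+\frac{a_l}{B}\Big)-v_f\Big(1+\frac{a_f}{b}\Big)\\
&\ge-v_f\Big(1+\frac{a_f}{b}\Big).
\end{split}
\end{equation}
By induction, it is enough to consider one cycle that starts with $h>0$.

If the follower chooses $ctrl_s$ or $ctrl_b$, then $v_f=0$ or $a_f\le-b$
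throughout the cycle. Since $v_f\ge0$, \eqref{eq:der} gives $h'\ge0$.

Otherwise $\mathcal{S}$ holds, so the cycle starts with $h>R(v_0)$, where
$v_0$ is the follower's velocity at that moment. At time $r$ into the
cycle we have $a_f\le A$ and $0\le v_f\le v_0+Ar$. By \eqref{eq:der}, $h$
can fall below its starting value by at most
\[
\int_0^\epsilon\Big(1+\frac{A}{b}\Big)(v_0+Ar)\,dr=R(v_0),
\]
so it stays positive.
\end{proof}

\section{Verification of $\phi_{cACC}$}\label{sec:verification}

In a single state, $h>0$ does not imply $d>0$, since the leader may be
much faster than the follower. But the leader cannot be the faster vehicle
at the moment it is caught.

\begin{thm}[{\cite[Theorem~1]{silva2016}}]\label{thm:safe}
Let $A>0$, $0<b\le B$, $\epsilon>0$ and $0\le\tau\le\epsilon$. Along every
run of $(cACC)^*$ that starts in $\mathcal{C}_{ini}$, we have
$x_l-x_f>0$ at every instant. Hence $\phi_{cACC}$ is valid, and the
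follower has no active collision.
\end{thm}

\begin{proof}
Suppose not. Since $d$ is continuous and $d(0)>0$, it has a first zero
$T>0$. As $d$ is positive before $T$, its left derivative at $T$ is at
most zero, so $0\le v_l(T)\le v_f(T)$. Together with $b\le B$, this gives
\[
h(T)=\frac{v_l(T)^2}{2B}-\frac{v_f(T)^2}{2b}\le0,
\]
contrary to Lemma~\ref{lem:h}.
\end{proof}

\begin{remark}\label{rem:literal}
The theorem also holds if $v_f\ge0$ is omitted from the domain of
$dyn_{t_d}$, as in the printed model. If $v_f$ turns negative during that
flow, it stays negative, because $a_f$ is constant. No further $dyn_t$ can
then start, so the flow is the last one of the run. Cutting it at the
instant when $v_f=0$ leaves a run of Definition~\ref{def:prog}, along
which $d>0$. After that instant, $d'=v_l-v_f>0$.
\end{remark}

\begin{example}
A human driver supervised by the envelope will not hold the acceleration
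constant for a whole cycle, and neither will a real leader. The proofs of
Lemmas~\ref{lem:u} and~\ref{lem:h} and of Theorem~\ref{thm:safe} use only
pointwise bounds on the accelerations. They therefore apply unchanged to
piecewise continuous $a_f$ and $a_l$, provided that both velocities stay
nonnegative, $a_l\ge-B$, and $a_f$ stays in the range of the mode chosen
for the cycle.
\end{example}

\begin{example}
The last step does need $b\le B$. Take $B=1$, and give the follower
stronger brakes than the model allows, with $b=2$. Start from $d=1/4$,
$v_l=3$ and $v_f=4$, and let the vehicles brake at these rates. Then $h$
is constantly $3/4$, while the gap at time $s\le1$ is $1/4-s+s^2/2$, which
is negative at $s=1$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The safety of the envelope of Rodrigues da Silva and Lin rests on three
separate facts. The delay bound and the clock give $u\le v_l$. The test
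$\mathcal{S}$ then reserves as much stopping margin as one cycle can
consume. Finally, $b\le B$ makes a positive margin incompatible with a
first contact. Because only the first fact concerns the network, any other
estimate that satisfies $0\le u\le v_l$ initially and at each decision can
be used in its place.

The proof given here has not been mechanized. A natural next step is to
carry the first-contact argument into a \dL{} prover and measure how much
real arithmetic it saves there.

\end{document}
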